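# Sharp Rates for Generalizing across Input Size with Symmetric Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A symmetric network that averages over its input can be evaluated on sets of any size, but it is trained on sets of some bounded size $N$. We determine how much these small sets reveal about large ones, for the norm-bounded ReLU networks on measures studied by Zweig and Bruna. Sampling arguments give an error of $N^{-1/2}$. We prove that with arbitrary bounded test functions the true rate is $N^{-2/3}$, independently of the dimension, and we find the rate up to absolute constants at every label precision. At polynomial precision, we show that size generalization is equivalent, up to logarithms, to randomized quadrature of the test functions. In dimension $d$ this gives the sharp exponents $1$ for a frozen first layer and $\min(1,\frac12+\frac5{2d})$ for a trained one. Learning the first layer can therefore require almost quadratically larger training sets.

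## 1 Introduction

In point clouds, particle systems and population statistics, the number of input elements is a resolution parameter. Labels are often affordable only at low resolution, while predictions are wanted at high resolution. Normalized DeepSets [ZKR+17] suit this setting because they depend only on the empirical measure of the input, so one list of weights defines a function on sets of all sizes [PK19, DPC19].

Zweig and Bruna [ZB20] organized these networks into functional spaces $\mathcal S_3\subset\mathcal S_2\subset\mathcal S_1$ according to which layers are trained. They separated the spaces in approximation power and proved an in-distribution generalization bound common to all three. Their motivating problem, training on small sets and testing on large ones, was addressed through a continuity criterion, a concentration bound and experiments. Its quantitative form is the following: if two networks of bounded norm agree on all sets of size at most $N$, how far apart can they be on larger sets?

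In this work we give matching upper and lower bounds for this question. The answer depends on which layers are trained and on how precisely the networks agree. At high precision it is polynomially smaller than what any subsampling argument can give.

**Summary of Contributions:** We prove a sharp law for size generalization with arbitrary bounded test functions, whose high-precision limit is $N^{-2/3}$. At polynomial precision, we characterize size generalization for every convex symmetric class of test functions that contains the constants. We deduce the sharp exponents of $\mathcal S_1$ and $\mathcal S_2$, which differ once $d\ge6$, and give the corresponding learning guarantees. Table 1 collects the rates.

| Class | Test functions | Precision $N^{-p}$, fixed $p\ge1$ | Precision $\to0$ |
|---|---|---|---|
| $\mathcal S_2$ | frozen first layer | $N^{-1}$ | $N^{-1}$ |
| $\mathcal S_1$ | trained first layer | $N^{-\min(1,\frac12+\frac5{2d})}$, up to logarithms | at most $N^{-2/3}$ |
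| $\mathcal S_0$ | all bounded functions | $(N\log N)^{-1/2}$ | $N^{-2/3}$ |

*Table 1: Worst-case error over all input sizes. Every entry is two-sided except the one marked "at most".*

**Related Work.** Levin, Ma, Díaz and Villar [LMDV25] derive transfer across sizes from Lipschitz continuity, which gives the Wasserstein rate $N^{-1/d}$ on sets. Levin and Chandrasekaran [LC26] formulate the worst-case question studied here. They prove upper bounds of $N^{-1/2}$ for permutation-invariant transformers and $N^{-1}$ for polynomials of fixed degree. Izzo, Nichani and Lee [INL25] bound the training length of one-layer transformers by $\varepsilon^{-2}$, with factors depending on the vocabulary. Each of these proofs replaces a large input by a small one that simulates it. For our classes, we show that this strategy is nearly optimal at polynomial precision and can be beaten at higher precision. Tahmasebi and Weber [TW26] obtain minimax rates in the number of samples, assuming an exact isometry between sizes. That assumption removes the error we study.

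Cancelling bias with signed combinations of resampling schemes goes back to the jackknife. See [JH20, KL23] for guarantees in terms of the smoothness of the functional. Our scheme must cope with the kink of the ReLU. Its optimality is analogous to the second-order barriers for stable difference schemes [Dah63, IS83], and our proof uses a contour shift in a random parameter, as in Lloyd's model [Llo69]. The quadrature estimates use established tools: vector balancing [BDGL19], repeated halving as in kernel thinning [DM21], partial colorings [Bec81], and zonoid approximation [BLM89, Mat96, Sie23]. The exponent $\frac12+\frac5{2d}$ comes from the last of these.

**Roadmap:** Section 2 defines the function classes and the error. Section 3 states the main theorem and explains its two halves. Section 4 relates size generalization to quadrature and separates $\mathcal S_1$ from $\mathcal S_2$. Section 5 treats finite samples. All proofs are in the Appendix.

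## 2 Preliminaries

### 2.1 Neural Networks on Measures

Let $\mathbb I$ be the closed unit ball of $\mathbb R^d$, with $d\ge2$. An input $(x_1,\dots,x_k)$ is identified with $\frac1k\sum_i\delta_{x_i}\in\mathcal P(\mathbb I)$. We write $\mathcal P_N$ for the set of these measures with $k\le N$. Repeated points are allowed, and $N\ge2$ throughout.

Let $\sigma$ be the ReLU and $\langle\phi,\mu\rangle=\int\phi\,d\mu$. Following [ZB20], a bounded class of test functions $\mathcal A\subset C(\mathbb I)$ defines the norm
$$\|f\|_{\mathcal A}=\inf\Big\{\|\chi\|_{\rm TV}:\ f(\mu)=\int_{\mathcal A}\sigma(\langle\phi,\mu\rangle)\,\chi(d\phi)\ \text{ for all }\mu\in\mathcal P(\mathbb I)\Big\}.$$
With $\tilde x=(x,1)$ and $\kappa$ uniform on $\mathbb S^d$, put
$$\begin{aligned}
\mathcal A_0&=\{\phi\in C(\mathbb I):\|\phi\|_\infty\le1\},\\
\mathcal A_1&=\Big\{\textstyle\int_{\mathbb S^d}\sigma(\langle w,\tilde x\rangle)^2\,\varrho(dw):\|\varrho\|_{\rm TV}\le1\Big\},\\
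\mathcal A_2&=\Big\{\textstyle\int_{\mathbb S^d}\sigma(\langle w,\tilde x\rangle)^2p(w)\,\kappa(dw):\|p\|_{L_2(\kappa)}\le1\Big\}.
\end{aligned}$$
Then $\mathcal A_2\subset\mathcal A_1\subset2\mathcal A_0$. Let $\mathcal S_i$ be the space with norm $\|\cdot\|_{\mathcal A_i}$.

The spaces $\mathcal S_1$ and $\mathcal S_2$ are those of [ZB20] at infinite width, with the same activations. Their space $\mathcal S_3$ has a larger norm than $\mathcal S_2$ and inherits our upper bounds. The space $\mathcal S_0$ allows any bounded encoder, of any depth.

We also use $\mathcal S_0$ with $\mathbb I$ replaced by a finite alphabet $[K]$. Measures are then probability vectors, and test functions are vectors in $[-1,1]^K$, as in an embedding table.

### 2.2 Problem Setup

The *size generalization error* at precision $\eta$ is
$$\Delta_{\mathcal A}(N,\eta)=\sup\big\{\|f\|_\infty:\ \|f\|_{\mathcal A}\le1,\ \ |f|\le\eta\text{ on }\mathcal P_N\big\},$$
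and we write $\Delta_i=\Delta_{\mathcal A_i}$. Networks are weakly continuous, so $\|f\|_\infty$ is also the supremum of $|f|$ over finite sets of all sizes.

This quantity is the minimax error up to a factor of two. Suppose a target in the unit ball is known within $\eta$ on $\mathcal P_N$. Any network in the unit ball that fits these labels within $\eta$ has error at most $2\Delta_{\mathcal A}(N,\eta)$ everywhere. No method can guarantee less than $\Delta_{\mathcal A}(N,\eta)$, because zero labels are consistent with both $f$ and $-f$.

The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $\lesssim_d$ allows dependence on $d$.

## 3 From Small Sets to Measures

### 3.1 The Two-Thirds Law

Drawing $N$ independent points from $\mu$ shows that $\Delta_0(N,\eta)\le\eta+N^{-1/2}$. Our main result gives the exact order.

**Theorem 3.1.** *For all $N\ge2$ and $0<\eta\le1$,*
$$\Delta_0(N,\eta)\ \asymp\ \rho(N,\eta):=\eta+\frac1{\sqrt{N\log\big(e+\frac1{\eta\sqrt N}\big)}}+N^{-2/3}.$$

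With sufficiently precise labels, training sets of size $\Theta(\varepsilon^{-3/2})$ are thus necessary and sufficient for accuracy $\varepsilon$ at all sizes. The rate $N^{-2/3}$ is reached when $\log(1/\eta)$ is of order $N^{1/3}$. The upper bound uses no geometry of $\mathbb I$, and it applies to $\mathcal S_1$ with a constant independent of $d$.

### 3.2 Signed Sampling

Let $N$ be even. For $q\in[0,1]$, let $\pi_{\mu,q}$ be the law of a set made of $N/2$ independent pairs. With probability $q$ a pair is one draw from $\mu$ repeated twice, and otherwise it is two independent draws.

The variance of $\langle\phi,\nu\rangle$ under $\pi_{\mu,q}$ is proportional to $1+q$, so it formally vanishes at $q=-1$. That choice gives a signed measure whose coefficients have total size $3^{N/2}$. One might expect such coefficients to be useless for a nonsmooth activation. However,
$$|2(\mathbb E\zeta)^2-\mathbb E\zeta^2|\le1\qquad\text{whenever }|\zeta|=1,$$
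so no frequency of the activation is amplified. The remaining error comes from the third cumulant, at scale $N^{-2/3}$. Approximating $q=-1$ by a combination of values in $[0,1]$ trades accuracy against sensitivity to label errors.

**Proposition 3.2.** *For every integer $L\ge1$ there are finitely many reals $a_0,a_1,\dots$ with $\sum_k|a_k|\le e^{CL}$, where $C$ is absolute, such that for all even $N$, all $\mu$ and all $f\in\mathcal S_0$,*
$$\Big|f(\mu)-\sum_ka_k\,\mathbb E_{\nu\sim\pi_{\mu,e^{-k/L}}}f(\nu)\Big|\lesssim\|f\|_{\mathcal A_0}\Big(\frac1{\sqrt{NL}}+N^{-2/3}\Big).$$

### 3.3 An Order Barrier

It is tempting to cancel the third cumulant as well, using triples or several set sizes. No scheme can improve the rate.

**Proposition 3.3.** *For all sufficiently large $N$, there is a network $f$ on an alphabet of $N^2$ letters with $\|f\|_{\mathcal A_0}\le1$ that vanishes on every set of size at most $N$, and whose value on the whole alphabet is $\gtrsim N^{-2/3}$.*

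The construction gives the letters independent random values with mean zero, variance $s^2$ and a skewness parameter $u$. The averaged network is an entire function of $u$. When $u$ moves into the upper half-plane, this function agrees *on small sets* with a network of exponentially small norm. Cauchy's theorem turns the agreement into an exact cancellation at the scale $s\asymp N^{-1/3}$.

**Deeper networks:** The improvement over $N^{-1/2}$ depends on having one hidden layer after pooling. On $[K]$, let $\epsilon$ be uniform in $\{\pm1\}^K$ and consider
$$\nu\mapsto\sigma\big((3N)^{-1/2}-\mathbb E_\epsilon|\langle\epsilon,\nu\rangle|\big).$$
This network has two such layers, each of bounded total weight. It vanishes on $\mathcal P_N$ by Khintchine's inequality, and its value on the whole alphabet tends to $(3N)^{-1/2}$ as $K\to\infty$.

## 4 Quadrature and Function Class Separation

### 4.1 A Characterization at Polynomial Precision

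The best way to simulate a measure by a random small set has error
$$Q_{\mathcal A}(N)=\sup_{\mu}\ \inf_{\pi\in\mathcal P(\mathcal P_N)}\ \sup_{\phi\in\mathcal A}\ \mathbb E_{\nu\sim\pi}|\langle\phi,\nu-\mu\rangle|.$$
This is a randomized quadrature error with equal weights. Call $\mathcal A$ *admissible* if it is convex and symmetric, with $1\in\mathcal A\subset2\mathcal A_0$. Both $\mathcal A_0$ and $\mathcal A_1$ are admissible.

**Theorem 4.1.** *Let $\mathcal A$ be admissible with $Q=Q_{\mathcal A}(N)>0$, and let $0<\eta\le\frac12$. Then*
$$\frac{Q}{\log(8/Q)\,\log(1/\eta)}\ \lesssim\ \Delta_{\mathcal A}(N,\eta)\ \le\ \eta+Q.$$
*The upper bound holds for every $\mathcal A$ and every $\eta\ge0$.*

At polynomial precision, even full knowledge of all small sets improves on simulation only by logarithmic factors.

### 4.2 The Price of Training the First Layer

Let $r=\frac12+\frac5{2d}$.

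**Theorem 4.2.**

*(a) We have $Q_{\mathcal A_2}(N)\lesssim1/N$, and for all $\eta\ge0$,*
$$\frac1N\ \lesssim_d\ \Delta_2(N,\eta)\ \lesssim\ \eta+\frac1N.$$

*(b) We have $(N\log N)^{-r}\lesssim_dQ_{\mathcal A_1}(N)\lesssim_dN^{-\min(1,r)}(\log N)^{r+1}$, and for $0<\eta\le\frac12$,*
$$\frac1N+\frac{N^{-r}}{(\log N)^{r+1}\log(1/\eta)}\ \lesssim_d\ \Delta_1(N,\eta)\ \lesssim_d\ \eta+N^{-\min(1,r)}(\log N)^{r+1}.$$

Fix $d\ge6$ and suppose the labels have polynomial precision. Accuracy $\varepsilon$ then requires sets of size about $\varepsilon^{-1}$ in $\mathcal S_2$ and about $\varepsilon^{-2d/(d+5)}$ in $\mathcal S_1$. This separation runs opposite to the approximation hierarchy of [ZB20], and their in-distribution bound does not detect it.

For $d\ge16$ we have $r<2/3$. Theorem 3.1 then shows that $\Delta_1(N,0)$ is polynomially smaller than $Q_{\mathcal A_1}(N)$. So in $\mathcal S_1$ itself, exact labels determine large sets better than the best simulation does.

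## 5 Generalization across Input Size

The transfer bounds apply to ordinary norm-constrained fitting, provided the small training sets are generated appropriately.

**Proposition 5.1.** *Let $i\in\{1,2\}$. There is a randomized map $\mu\mapsto\nu\in\mathcal P_N$ with the following property. Let $\mathcal D$ be any distribution on inputs of arbitrary size, and let $\|f^*\|_{\mathcal A_i}\le\delta$. Draw $n$ independent inputs from $\mathcal D$, map them to small sets, and label these within $\delta/\sqrt n$. If $\|\hat f\|_{\mathcal A_i}\le\delta$ and $\hat f$ fits the labels within $\delta/\sqrt n$, then*
$$\mathbb E\,\mathbb E_{\mu\sim\mathcal D}|\hat f(\mu)-f^*(\mu)|\lesssim\delta\,\min\big\{n^{-1/2}+Q_{\mathcal A_i}(N),\ \rho(N,n^{-1/2})\big\}.$$

The lower bounds persist under random noise, even for a learner that chooses its own data.

**Proposition 5.2.** *Let $i\in\{0,1,2\}$. Suppose an algorithm adaptively queries $n$ sets of size at most $N$ and receives labels with independent $\mathcal N(0,\delta^2)$ noise. Then for some $f^*$ with $\|f^*\|_{\mathcal A_i}\le\delta$ and some finite set $\mu$, its output satisfies*
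$$\mathbb E|\hat f(\mu)-f^*(\mu)|\ge\tfrac18\,\delta\,\Delta_i(N,n^{-1/2}).$$

## 6 Conclusion

We have quantified what sets of bounded size determine about a symmetric ReLU network. At polynomial precision the answer is the quadrature error of its test functions, which makes a trained first layer more costly than a frozen one. At higher precision, signed sampling improves the universal exponent from $1/2$ to $2/3$, and no method improves it further.

One exponent remains open. For $\mathcal S_1$ with exact labels and $d\ge6$, our bounds place it between $\max(2/3,r)$ and $1$. Our lower bounds also use unbounded width, our learning guarantees use designed training sets, and we have not analyzed gradient-based training.

## A Omitted Proofs

### A.1 Ridge Function Background

We allow complex measures $\chi$, since taking real parts does not increase the norm. We bound the norm of an integral of networks by integrating their representing measures. We write $\operatorname{sinc}t=\sin(t)/t$.

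**Lemma A.1.** *Let $\mathcal A$ be admissible and $\phi\in M\mathcal A$. Let $g\in C^2(\mathbb R)$ be bounded, with $g''\in L_1$. Then*
$$\|g(\langle\phi,\cdot\rangle)\|_{\mathcal A}\lesssim\|g\|_\infty+M\|g''\|_1.$$

*Proof.* The limits of $g'$ at $\pm\infty$ exist and must vanish, so $\|g'\|_\infty\le\|g''\|_1$. For $|z|\le2M$,
$$g(z)=g(-2M)+g'(-2M)\,\sigma(z+2M)+\int_{-2M}^{2M}g''(b)\,\sigma(z-b)\,db.$$
Substitute $z=\langle\phi,\mu\rangle$, and use $\phi-b\in3M\mathcal A$ and $1=\sigma(\langle1,\mu\rangle)$. ∎

Fix a smooth probability density $W$ supported in $[1,2]$. For $a\ge0$ let
$$\psi_a(z)=\int W(\xi)e^{-a\xi}e^{i\xi z}d\xi,\qquad\psi=\psi_0.$$
Then $|\psi(z)-1|\le2|z|$. The inequality $\|\hat h\|_1\lesssim\|h\|_2+\|h'\|_2$ gives $\|\psi_a\|_\infty+\|\psi_a''\|_1\lesssim(1+a)e^{-a}$. Hence
$$\|\psi_a(\langle\phi,\cdot\rangle)\|_{\mathcal A}\lesssim e^{-a/2}(1+M)\qquad\text{for }\phi\in M\mathcal A.\tag{1}$$
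If $\theta\in\mathbb R^K$ has independent coordinates with characteristic function $\Psi$, then for every probability vector $\nu$ and every $\Xi>0$,
$$\mathbb E\,\psi_a(\Xi\langle\theta,\nu\rangle)=\int W(\xi)e^{-a\xi}\prod_{j=1}^K\Psi(\xi\Xi\nu_j)\,d\xi.\tag{2}$$

### A.2 Proof of Proposition 3.2

**Lemma A.2.** *For every $L\ge1$ there is a real polynomial $P(z)=\sum_ka_kz^k$ with $P(e^{-j/L})=(-1)^j$ for $0\le j\le L$, with $|P|\lesssim1$ on $[0,1]$, and with $\sum_k|a_k|\le e^{CL}$.*

*Proof.* Put $\vartheta_j=\arccos(e^{-j/L}/2)\in[\pi/3,\pi/2]$. The $2L+2$ nodes $\pm\vartheta_j$ are $\frac1{6L}$-separated on the circle. The normalized Fejér kernel
$$\Big(\frac{\sin(M\vartheta/2)}{M\sin(\vartheta/2)}\Big)^2$$
has degree less than $M$, equals $1$ at $0$, and is at most $\min(1,\pi^2/(M\vartheta)^2)$ for $|\vartheta|\le\pi$.

Take $M$ to be a large constant multiple of $L$, and consider the translates of this kernel to the nodes. Their interpolation matrix has unit diagonal and off-diagonal row sums at most $1/2$. So some combination $T$, with coefficients bounded by $2$, satisfies $T(\pm\vartheta_j)=(-1)^j$. Separation gives $\|T\|_\infty\lesssim1$.

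Replace $T$ by its even part and write $T(\vartheta)=P(2\cos\vartheta)$. The Fourier coefficients of $T$ are $O(1)$. By the three-term recurrence, $\cos k\vartheta$ is a polynomial in $2\cos\vartheta$ whose coefficients have absolute sum at most $2^k$. Therefore $\sum_k|a_k|\lesssim2^M$. ∎

*Proof of Proposition 3.2.* Let $m=N/2$ and $\lambda=\sum_ka_k\pi_{\mu,e^{-k/L}}$. This measure has total mass $P(1)=1$. It suffices to treat one neuron $\sigma(\langle\phi,\cdot\rangle)$ with $\|\phi\|_\infty\le1$.

For $X\sim\mu$ and $\xi\in\mathbb R$, put
$$Z=\phi(X)-\langle\phi,\mu\rangle,\qquad\zeta=e^{i\xi Z/N},\qquad\alpha=(\mathbb E\zeta)^2,\qquad\beta=(\mathbb E\zeta)^2-\mathbb E\zeta^2.$$
Since $\beta=-\mathbb E(\zeta-\mathbb E\zeta)^2$,
$$|\beta|\le\mathbb E|\zeta-\mathbb E\zeta|^2=1-|\alpha|\le\xi^2/N^2.\tag{3}$$
Under $\pi_{\mu,q}$, the characteristic function of $\langle\phi,\nu-\mu\rangle$ is $(\alpha-q\beta)^m$. Therefore
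$$F(\xi):=\int e^{i\xi\langle\phi,\nu-\mu\rangle}\lambda(d\nu)=\sum_{j=0}^m\binom mj\alpha^{m-j}\beta^j\,(-1)^jP(e^{-j/L}).$$
The terms with $j\le L$ agree with those of $(\alpha+\beta)^m$. By (3) and Markov's inequality,
$$|F(\xi)-(\alpha+\beta)^m|\lesssim\mathbb P\big[\mathrm{Bin}(m,1-|\alpha|)>L\big]\le\min\Big(1,\frac{\xi^2}{NL}\Big).\tag{4}$$

Let $\Psi$ be the characteristic function of $Z$. Then $\alpha+\beta=2\Psi(t)^2-\Psi(2t)$ at $t=\xi/N$. At $t=0$ this function equals $1$ and its first two derivatives vanish. Its third derivative is bounded because $|Z|\le2$. Also $|\alpha+\beta|\le1$ by (3). Thus
$$|(\alpha+\beta)^m-1|\le\min\big(2,\,m|\alpha+\beta-1|\big)\lesssim\min\big(1,|\xi|^3/N^2\big).\tag{5}$$

Finally, use
$$\sigma(z)=\frac z2+\frac1{2\pi}\int_{\mathbb R}\frac{1-\cos\xi z}{\xi^2}\,d\xi.$$
The linear term is reproduced exactly, because every $\pi_{\mu,q}$ is unbiased and $\lambda$ has mass one. By (4) and (5),
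$$\Big|\int\sigma(\langle\phi,\nu\rangle)\lambda(d\nu)-\sigma(\langle\phi,\mu\rangle)\Big|\le\frac1{2\pi}\int\frac{|F(\xi)-1|}{\xi^2}d\xi\lesssim\frac1{\sqrt{NL}}+N^{-2/3}.\qquad∎$$

### A.3 Proof of Proposition 3.3

For $0<s\le1$ and $u\in\mathbb C$, define
$$H_u=\begin{pmatrix}0&s\\s&u\end{pmatrix},\qquad\Psi_u(t)=\big(e^{itH_u}\big)_{11}.$$
The function $\Psi_u(t)$ is entire in $u$. For real $u$, the spectral theorem shows that $\Psi_u$ is the characteristic function of a two-point law $P_u$. This law has mean $0$, variance $s^2$ and support in $[-s-|u|,s+|u|]$.

For complex $u$, the next lemma extracts an exponentially small factor from $\Psi_u$ at frequencies $t\ge1$.

**Lemma A.3.** *There is an absolute $c_0\in(0,\frac1{10}]$ with the following property. Let $|u|=1$, $v=\operatorname{Im}u>0$ and $\gamma=c_0s^2v$. Then some probability law $\tilde P_u$ on $\mathbb R$, with second moment $O(1)$, has characteristic function $e^{\gamma t}\Psi_u(t)$ for all $t\ge1$.*

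*Proof.* The eigenvalues of $H_u$ are the roots of $R(z)=z(z-u)-s^2$. If $\lambda$ is one root, then $u-\lambda$ is the other, so $|\lambda-u|\le\|H_u\|\le2$. Taking imaginary parts in $\lambda=s^2/(\lambda-u)$ gives
$$\operatorname{Im}\lambda=\frac{s^2v}{s^2+|\lambda-u|^2}\ge\frac{s^2v}5\ge2\gamma.$$
So $\Lambda(t)=e^{\gamma t}\Psi_u(t)$ decays exponentially on $t\ge0$. Extend it by $\Lambda(-t)=\overline{\Lambda(t)}$.

For real $\theta$ put $z=\theta+i\gamma$. The resolvent formula gives $\int_0^\infty e^{-itz}\Psi_u(t)\,dt=(z-u)/(iR(z))$. Therefore
$$\frac1{2\pi}\int_{\mathbb R}e^{-it\theta}\Lambda(t)\,dt=\frac1\pi\operatorname{Im}\frac{z-u}{R(z)}=\frac{s^2(v-\gamma)-\gamma|z-u|^2}{\pi|R(z)|^2}.$$
This is negative for large $|\theta|$. We repair it by changing $\Lambda$ only on $(-1,1)$.

Let $b(t)=-|t|(1-|t|)_+^3$ and $B(\theta)=\int_0^1b(t)\cos(t\theta)\,dt$. We have $b(0)=0$, $b'(0^+)=-1$ and $b(1)=b'(1)=b''(1)=0$. The function $B$ is bounded, and integration by parts gives
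$$B(\theta)=\theta^{-2}+O(\theta^{-4})\qquad\text{for }|\theta|\ge1.$$
The inverse Fourier transform $p$ of $\Lambda+\gamma b$ satisfies
$$\pi|R(z)|^2p(\theta)=s^2(v-\gamma)+\gamma\big[B(\theta)|R(z)|^2-|z-u|^2\big].$$

The bracket is bounded by an absolute constant. For $|\theta|\le4$ this is immediate. For $|\theta|\ge4$ we have $|R(z)|^2=\theta^2|z-u|^2+O(\theta^2)\asymp\theta^4$, so the leading terms cancel and $O(1)$ remains.

Since $s^2(v-\gamma)\ge0.9\,s^2v$ and $\gamma=c_0s^2v$, a small enough $c_0$ makes $p\ge0$. The same identity gives $p(\theta)\lesssim\theta^{-4}$ for $|\theta|\ge4$. Thus the continuous function $p$ is integrable, and by Fourier inversion its transform is $\Lambda+\gamma b$. Its mass is $\Lambda(0)=1$, its second moment is $O(1)$, and $b$ vanishes for $t\ge1$. ∎

*Proof of Proposition 3.3.* Set $K=N^2$ and $s=(16/(c_0N))^{1/3}$, with $N$ large enough that $s\le1/4$. All norms below are $\|\cdot\|_{\mathcal A_0}$ on $[K]$. Define
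$$G_u(\nu)=\int W(\xi)\prod_{j=1}^K\Psi_u(\xi N\nu_j)\,d\xi,$$
which is entire in $u$.

*Real $u$.* By (2), $G_u(\nu)=\mathbb E\,\psi(N\langle\theta,\nu\rangle)$ with $\theta\sim P_u^{\otimes K}$. Let $\mu$ be uniform on $[K]$. By (1) and the bound $|\psi(z)-1|\le2|z|$,
$$\|G_u\|\lesssim1+N(s+|u|),\qquad|G_u(\mu)-1|\le\frac{2Ns}{\sqrt K}\le\frac12.\tag{6}$$

*Complex $u$.* For $|u|=1$ with $v=\operatorname{Im}u>0$, define
$$\tilde G_u(\nu)=\mathbb E\,\psi_{\gamma N}(N\langle\theta,\nu\rangle),\qquad\theta\sim\tilde P_u^{\otimes K}.$$
If $\nu\in\mathcal P_N$ and $\xi\in[1,2]$, each number $\xi N\nu_j$ is either zero or at least one, and these numbers sum to $\xi N$. The factors $e^{\gamma\xi N\nu_j}$ from Lemma A.3 therefore cancel the factor $e^{-\gamma N\xi}$ in (2). This gives
$$\tilde G_u=G_u\quad\text{on }\mathcal P_N.\tag{7}$$
Moreover $\mathbb E\|\theta\|_\infty\lesssim\sqrt K=N$ and $\gamma N/2=8v/s$. So (1) gives
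$$\|\tilde G_u\|\lesssim N^2e^{-8v/s}.\tag{8}$$

*Cancellation.* Let $k(u)=s^{-1}\operatorname{sinc}^8(u/s)$, and let $\Gamma$ be the upper unit semicircle from $1$ to $-1$. Put
$$F=\int_{-1}^1k(u)\,G_u\,du+\int_\Gamma k(u)\,\tilde G_u\,du.$$
By (7) and Cauchy's theorem, $F$ vanishes on $\mathcal P_N$.

On $\Gamma$ we have $|k(u)|\le s^7e^{8v/s}$. By (8), the second integral has norm $\lesssim s^7N^2\lesssim N^{-1/3}$, which also bounds its supremum.

On the real line $k\ge0$, with $\int_{-1}^1k\asymp1$ and $\int|u|k(u)\,du\lesssim s$. So (6) gives $\|F\|\lesssim Ns\asymp N^{2/3}$, and $\operatorname{Re}F(\mu)\gtrsim1$ for large $N$. Normalizing $\operatorname{Re}F$ proves the claim. ∎

### A.4 Proof of Theorem 3.1

We first move constructions from an alphabet to the ball.

**Lemma A.4.** *Let $\eta>0$. If a network $f$ on $[K]$ has $\|f\|_{\mathcal A_0}\le1$ and $|f|\le\eta/2$ on sets of size at most $N$, then $\Delta_0(N,\eta)\ge\|f\|_\infty$.*

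*Proof.* Choose $t_1<\dots<t_K$ in $[-1,1]$. In each gap $(t_j,t_{j+1})$ choose $J\ge2N/\eta$ disjoint closed intervals, labelled by $l\in[J]$. Let $b^l$ be the continuous map from $\mathbb I$ to the probability simplex that depends only on $x_1$, moves linearly from the $j$th vertex to the $(j+1)$st across the $l$th interval of the $j$th gap, and is locally constant elsewhere. Put
$$\tilde f(\nu)=\frac1J\sum_{l=1}^Jf\Big(\int b^l\,d\nu\Big).$$
Its test functions $\langle\theta,b^l(\cdot)\rangle$ lie in $\mathcal A_0$, so its norm is at most one. On measures supported on the points $t_je_1$ it reproduces $f$.

For $\nu\in\mathcal P_N$, at most $N$ labels $l$ have an interval containing the first coordinate of a point of $\nu$. For every other label, $\int b^ld\nu$ is the empirical measure of at most $N$ letters. Hence $|\tilde f(\nu)|\le\eta/2+N/J\le\eta$. ∎

*Proof of Theorem 3.1.* Write $a=1/(\eta\sqrt N)$.

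*Upper bound.* Apply Proposition 3.2 at the largest even size not exceeding $N$, with $L=\max(1,\lfloor\log(a)/(2C)\rfloor)$. Then $L\asymp\log(e+a)$, and
$$\Delta_0(N,\eta)\lesssim\eta+\eta\sqrt a+(NL)^{-1/2}+N^{-2/3}.$$
If $a\le1$ then $\eta\sqrt a\le\eta$. If $a>1$ then $\eta\sqrt a=(aN)^{-1/2}\lesssim(NL)^{-1/2}$.

*Lower bound.* The constant function $\eta$ gives the first term of $\rho$. Proposition 3.3 and Lemma A.4 give the third term for large $N$. Monotonicity of $\Delta_0$ in $N$ extends this to all $N$.

For the second term, take $L=C'\log(e+a)$ with $C'$ a large constant. If $L>N^{1/3}$, the second term is dominated by the third. So assume $L\le N^{1/3}$, and put $\Xi=\sqrt{NL}$.

Let $U_1,U_2,\dots$ be independent and uniform on $[-1,1]$. The variable $\sum_lU_l/(2l^2)$ is centered, lies in $[-1,1]$, and has characteristic function $\Psi(t)=\prod_l\operatorname{sinc}(t/(2l^2))$. We have
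$$|\Psi(t)|\le\exp\big(-c\min(t^2,|t|^{1/2})\big).$$
For $|t|\le16$ this follows from the first factor. For $|t|\ge16$, at least $|t|^{1/2}/4$ factors have modulus at most $1/2$.

Let $\theta\in[-1,1]^K$ have independent coordinates with this law, and put $G(\nu)=\mathbb E\,\psi(\Xi\langle\theta,\nu\rangle)$. By (1), $\|G\|_{\mathcal A_0}\lesssim\Xi$. At the uniform measure, $\operatorname{Re}G\ge1-2\Xi/\sqrt K\ge1/2$ for large $K$.

For $\nu\in\mathcal P_N$, the numbers $t_j=\xi\Xi\nu_j$ in (2) sum to at least $\Xi$, and at most $N$ of them are nonzero. There are two cases.

- If those with $t_j\le1$ sum to at least $\Xi/2$, their squares sum to at least $\Xi^2/(4N)=L/4$.
- Otherwise $\sum_{t_j>1}t_j^{1/2}\ge(\Xi/2)^{1/2}\ge L/2$, because $L\le N^{1/3}$.

In both cases $|G(\nu)|\le e^{-cL/4}$. Dividing $\operatorname{Re}G$ by a constant multiple of $\Xi$ gives a network of norm at most one and supremum $\gtrsim(NL)^{-1/2}$. On $\mathcal P_N$ it is at most $e^{-cL/4}/\sqrt N\le\eta/2$ in absolute value. Lemma A.4 completes the proof. ∎

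### A.5 Proof of Theorem 4.1

For $f$ represented by $\chi$ and any $\pi\in\mathcal P(\mathcal P_N)$,
$$\mathbb E_\pi|f(\nu)-f(\mu)|\le\|\chi\|_{\rm TV}\sup_{\phi\in\mathcal A}\mathbb E_\pi|\langle\phi,\nu-\mu\rangle|.\tag{9}$$
This proves the upper bound.

For the lower bound, choose $\mu$ at which the infimum defining $Q$ exceeds $Q/2$. The space $\mathcal P_N$ is compact. In $C(\mathcal P_N)$, consider the convex hull of the functions $\nu\mapsto|\langle\phi,\nu-\mu\rangle|$ with $\phi\in\mathcal A$. It must meet the open convex set $\{h:\min h>Q/2\}$. Otherwise Hahn–Banach separation would give a probability measure $\pi$ contradicting the choice of $\mu$. Hence there is a finitely supported random $\phi\in\mathcal A$ with
$$\mathbb E|\langle\phi,\nu-\mu\rangle|\ge Q/2\qquad\text{for every }\nu\in\mathcal P_N.\tag{10}$$

This expectation may be carried by rare large values. We therefore average copies of $\phi$ at all dyadic scales, in imitation of the series representation of a Cauchy variable. Put $q=Q/4\le1$ and $J=1+\lfloor\log_2(4/q)\rfloor$, and let $L$ be a positive integer. Take independent copies $\phi_{jl}$ of $\phi$ and independent uniform variables $U_{jl}\in[-1,1]$. Define
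$$\Phi=\frac1J\sum_{j=0}^{J-1}\frac1{2^jL}\sum_{l=1}^{2^jL}U_{jl}\phi_{jl}\in\mathcal A,\qquad\Xi=\frac{LJ}q,\qquad G(\nu)=\mathbb E\,\psi(\Xi\langle\Phi,\nu-\mu\rangle).$$
Then $G(\mu)=1$. Since $\Phi-\langle\Phi,\mu\rangle\in3\mathcal A$, (1) gives $\|G\|_{\mathcal A}\lesssim\Xi$.

Fix $\nu\in\mathcal P_N$ and let $X=\langle\phi,\nu-\mu\rangle$, so that $|X|\le4<2^Jq$. By independence, and because $|\operatorname{sinc}t|\le1-c$ for $|t|\ge1$,
$$|G(\nu)|\le\int W(\xi)\prod_{j<J}\Big|\mathbb E\operatorname{sinc}\frac{\xi X}{2^jq}\Big|^{2^jL}d\xi\le\exp\Big(-cL\sum_{j<J}2^j\,\mathbb P[|X|\ge2^jq]\Big).$$
Pointwise, $\sum_{j<J}2^j\mathbf 1\{|X|\ge2^jq\}\ge|X|/q-1$. By (10) its expectation is at least one, so $|G(\nu)|\le e^{-cL}$. Take $L=\lceil c^{-1}\log(1/\eta)\rceil$ and divide $\operatorname{Re}G$ by a constant multiple of $\Xi$. ∎

### A.6 Proof of Theorem 4.2

#### A.6.1 Halving

Functions in $\mathcal A_1$ are $3$-Lipschitz. To bound $Q_{\mathcal A}$ from above for $\mathcal A\subset\mathcal A_1$, it therefore suffices to treat finitely supported $\mu$.

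Suppose that any $k$ pairs $(x_i,y_i)$ admit random signs with
$$\sup_{\phi\in\mathcal A}\mathbb E\Big|\sum_{i\le k}\epsilon_i\big(\phi(x_i)-\phi(y_i)\big)\Big|\le h(k).$$
Keeping $x_i$ when $\epsilon_i=1$ and $y_i$ otherwise changes the empirical measure by $\frac1{2k}\sum_i\epsilon_i(\delta_{x_i}-\delta_{y_i})$. Start from $2^JN$ independent draws from $\mu$, halve $J$ times, and let $J\to\infty$. This gives
$$Q_{\mathcal A}(N)\le\sum_{j\ge0}\frac{h(2^jN)}{2^{j+1}N}.\tag{11}$$

#### A.6.2 The class $\mathcal S_2$

**Theorem A.5** (consequence of [BDGL19, Theorem 1.4]). *For any vectors $v_1,\dots,v_k$ of norm at most one in a Hilbert space, there are random signs with $\mathbb E\langle p,\sum_i\epsilon_iv_i\rangle^2\lesssim\|p\|^2$ for all $p$.*

Every $\phi\in\mathcal A_2$ has the form $\phi(x)=\langle p,V(x)\rangle_{L_2(\kappa)}$ with $\|p\|\le1$, where $V(x)=\sigma(\langle\cdot,\tilde x\rangle)^2$ has norm at most $2$. Applying Theorem A.5 to the vectors $(V(x_i)-V(y_i))/4$ gives $h(k)\lesssim1$. Both upper bounds in (a) follow from (11) and (9).

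For the lower bound, let $\mathcal A'$ be the convex hull of $\pm1,\pm x_1,\pm x_1^2$, which is admissible. If $p$ is a quadratic form, then
$$\int\sigma(\langle w,\tilde x\rangle)^2p\,d\kappa=\tfrac12\,\tilde x^\top\Big(\int ww^\top p\,d\kappa\Big)\tilde x.$$
The matrix vanishes only if $\int p^2d\kappa=0$. By counting dimensions, every symmetric matrix arises in this way. Hence $\mathcal A'\subset C_d\mathcal A_2$.

Put $y(x)=(1+x_1)/2\in[0,1]$, and let $a(\nu)=N\langle y,\nu\rangle$ and $b(\nu)=N\langle y(1-y),\nu\rangle$. If $\nu\in\mathcal P_N$ and $a(\nu)<1/2$, then every point of $\nu$ has $y<1/2$, so $b(\nu)\ge a(\nu)/2$.

Fix $B\in C_c^\infty(\mathbb R^2)$ supported in $\{a<1/2,\ b<a/2\}$, with $B(1/4,0)=1$. Then $F(\nu)=B(a(\nu),b(\nu))$ vanishes on $\mathcal P_N$. It equals $1$ at $(1-\frac1{4N})\delta_{-e_1}+\frac1{4N}\delta_{e_1}$.

Fourier inversion in polar coordinates gives $B(z)=\int_{\mathbb S^1}g_\omega(\langle\omega,z\rangle)\,d\omega$, where
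$$g_\omega(t)=\frac1{8\pi^2}\int_{\mathbb R}|\xi|\,\hat B(\xi\omega)\,e^{i\xi t}d\xi.$$
The functions $|\xi|^3\hat B(\xi\omega)$ are bounded in $H^1(\mathbb R)$, so $\|g_\omega\|_\infty+\|g_\omega''\|_1\lesssim1$. Lemma A.1 gives $\|F\|_{\mathcal A'}\lesssim N$. Therefore $\Delta_2(N,0)\gtrsim_d1/N$, which proves (a).

#### A.6.3 Upper bound on $Q_{\mathcal A_1}$

In this subsection and the next, constants may depend on $d$.

**Theorem A.6** (the case $k=2$ of [Sie23, Theorem 2]). *For every probability measure $\tau$ on $\mathbb S^{d-1}\times[-1,1]$ and every $m\ge1$, there is a probability measure $\tau'$ on that set, with at most $m$ atoms, such that*
$$\sup_{|y|\le1}\Big|\int\sigma(\langle\omega,y\rangle+b)^2\,d(\tau-\tau')(\omega,b)\Big|\lesssim_dm^{-r}.$$

Put $T\mu(w)=\int\sigma(\langle w,\tilde x\rangle)^2\mu(dx)$, and let
$$\|\mu\|_*=\sup_{\mathbb S^d}|T\mu|=\sup_{\phi\in\mathcal A_1}|\langle\phi,\mu\rangle|.$$

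**Lemma A.7.** *For $m\ge2$, the set $\mathcal P(\mathbb I)$ can be partitioned into at most $e^{Cm\log m}$ classes of $\|\cdot\|_*$-diameter $\lesssim_dm^{-r}$.*

*Proof.* By homogeneity, it suffices to control $T\mu$ on the $2(d+1)$ charts where one coordinate of $w$ is $\pm1$ and the others are $\sqrt d\,y$ with $|y|\le1$. On a chart, $\langle w,\tilde x\rangle=\langle a(x),y\rangle+b(x)$ with $|a|\le\sqrt{2d}$ and $|b|\le1$.

Points $x$ with $|b|\ge|a|$ contribute a quadratic polynomial in $y$ with bounded coefficients. After rescaling, the other points contribute $t\int\sigma(\langle\omega,y\rangle+b)^2d\tau$ with $0\le t\le2d$.

Replace $\tau$ by $\tau'$ from Theorem A.6, and round the resulting $O(m)$ bounded parameters to precision $m^{-r-1}$. The total error is $O(m^{-r})$. Classify $\mu$ by its rounded parameters on all charts. ∎

Given $k$ pairs, let $\nu_\epsilon$ be the empirical measure selected by $\epsilon\in\{\pm1\}^k$. For large $k$, choose $m\asymp k/\log k$ so that Lemma A.7 has at most $2^{k/10}$ classes. One class contains $\nu_\epsilon$ for at least $2^{0.9k}$ sign vectors. A Hamming ball of radius $k/4$ has at most $2^{0.82k}$ points, so two of these vectors $\epsilon,\epsilon'$ differ in more than $k/4$ places. For them,
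$$\Big\|\sum_{i:\,\epsilon_i\ne\epsilon_i'}\epsilon_i(\delta_{x_i}-\delta_{y_i})\Big\|_*=k\|\nu_\epsilon-\nu_{\epsilon'}\|_*\lesssim_dk^{1-r}(\log k)^r.$$

Fix these signs and repeat on the remaining pairs. After $O(\log k)$ rounds only a bounded number remain, and we sign them arbitrarily. Thus $h(k)\lesssim_dk^{\max(0,1-r)}(\log k)^{r+1}$, and (11) gives the stated upper bound on $Q_{\mathcal A_1}$.

#### A.6.4 Lower bound on $Q_{\mathcal A_1}$

We build more well-separated measures than small sets can approximate.

*Test functions.* For small $h>0$, let $x_1,\dots,x_K$ list $h\mathbb Z^d\cap\mathbb I$, so that $K\asymp_dh^{-d}$. Fix a smooth probability density $g$ supported in $[-\frac1{4\sqrt d},\frac1{4\sqrt d}]$. Then $|\hat g(t)|\ge\cos(\pi/4)$ for $|t|\le\pi\sqrt d$. Draw $(\omega,b)$ uniformly from $\mathbb S^{d-1}\times[-2,2]$, and put
$$\phi_{\omega,b}(x)=c_dh^2\,g\Big(\frac{\langle\omega,x\rangle-b}h\Big)=\frac{c_d}2\int g'''(t)\,\sigma(\langle\omega,x\rangle-b-ht)^2\,dt.$$
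For small $c_d$ these functions lie in $\mathcal A_1$. Define the pseudometric
$$\operatorname{dist}(\mu,\nu)=\mathbb E_{\omega,b}|\langle\phi_{\omega,b},\mu-\nu\rangle|.$$

*Moment bounds.* For $a\in\mathbb R^K$ let $S_a=\sum_ja_j\,g((\langle\omega,x_j\rangle-b)/h)$. Plancherel's theorem in $b$, followed by polar coordinates, gives
$$\mathbb E_{\omega,b}S_a^2\asymp_dh\int_{\mathbb R^d}\frac{|\hat g(|\zeta|)|^2}{|\zeta|^{d-1}}\Big|\sum_ja_je^{-i\langle\zeta,x_j/h\rangle}\Big|^2d\zeta\gtrsim_dh\|a\|_2^2.\tag{12}$$
The last step restricts the integral to $[-\pi,\pi]^d$, where the exponentials are orthogonal.

A slab of width $h$ contains $O(Kh)$ grid points. For uniform signs $\epsilon$, Khintchine's inequality therefore gives $\mathbb E_\epsilon\mathbb E_{\omega,b}S_\epsilon^4\lesssim_d(Kh)^2$. By Markov's inequality, at least half of all sign vectors satisfy
$$\mathbb E_{\omega,b}S_\epsilon^4\lesssim_d(Kh)^2.\tag{13}$$

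*Packing.* At least $2^{K-1}/(K+1)$ of the vectors satisfying (13) have the same coordinate sum. For large $K$, greedy selection among these gives at least $2^{K/10}$ vectors at pairwise Hamming distance greater than $K/4$.

For any two of them, $S=S_\epsilon-S_{\epsilon'}$ has $\mathbb ES^2\gtrsim_dKh$ by (12) and $\mathbb ES^4\lesssim_d(Kh)^2$ by (13). Hölder's inequality gives
$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\gtrsim_d\sqrt{Kh}.$$
Consequently the probability measures
$$\mu_\epsilon=\frac1{2K}\sum_j(1+\epsilon_j)\delta_{x_j}+\Big(\frac12-\frac1{2K}\sum_j\epsilon_j\Big)\delta_0$$
are at pairwise distance at least $4\varepsilon$, for some $\varepsilon\asymp_dh^2\sqrt{Kh}/K\asymp_dK^{-r}$.

*Counting.* The test functions are $3$-Lipschitz, so $\mathcal P_N$ is covered by $N(C/\varepsilon)^{dN}$ balls of radius $\varepsilon$. For a suitable $K\asymp_dN\log N$ this number is less than $2^{K/10}$. Each center is at distance less than $2\varepsilon$ from at most one $\mu_\epsilon$. Hence some $\mu_\epsilon$ is at distance at least $\varepsilon$ from all of $\mathcal P_N$. For every $\pi$,
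$$\sup_{\phi\in\mathcal A_1}\mathbb E_\pi|\langle\phi,\nu-\mu_\epsilon\rangle|\ge\mathbb E_\pi\operatorname{dist}(\nu,\mu_\epsilon)\ge\varepsilon\gtrsim_d(N\log N)^{-r}.$$

The bounds on $\Delta_1$ in (b) now follow from Theorem 4.1, part (a), and the inequality $\Delta_1\ge\Delta_2$. ∎

### A.7 Proof of Proposition 5.1

By [ZB20, proof of Proposition 5.1], the unit ball of $\mathcal S_1$ has Rademacher complexity $O(n^{-1/2})$ under every distribution, with an absolute constant.

The function $g=\hat f-f^*$ has $\|g\|_{\mathcal A_1}\le2\delta$, and $|g|\le2\delta/\sqrt n$ on the training sets. Let $\nu$ be a fresh small set generated in the same way. For any choice of the randomized map, symmetrization and contraction give
$$\mathbb E|g(\nu)|\lesssim\delta/\sqrt n.\tag{14}$$

For the first bound, map $\mu$ to a random set whose quadrature error is at most $Q_{\mathcal A_i}(N)+n^{-1/2}$. This can be done measurably, by using the rule of the nearest point in a finite Wasserstein net. Now combine (9) and (14).

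For the second bound, take the even size and the integer $L$ from the upper bound of Theorem 3.1, with $\eta=n^{-1/2}$. Draw $k$ with probability proportional to $|a_k|$, and then draw $\nu\sim\pi_{\mu,e^{-k/L}}$. Proposition 3.2 and (14) give
$$\mathbb E|g(\mu)|\lesssim\delta\big(e^{CL}n^{-1/2}+(NL)^{-1/2}+N^{-2/3}\big)\lesssim\delta\,\rho(N,n^{-1/2}).$$
Use whichever map has the smaller bound. ∎

### A.8 Proof of Proposition 5.2

Let $\Delta=\Delta_i(N,n^{-1/2})$. Choose $f$ in the unit ball with $|f|\le n^{-1/2}$ on $\mathcal P_N$, and a finite set $\mu$ with $|f(\mu)|\ge\Delta/2$.

Compare the targets $0$ and $\delta f$. Each query contributes at most $1/(2n)$ to the Kullback–Leibler divergence between the two transcripts. By the chain rule and Pinsker's inequality, their total variation distance is at most $1/2$. The two expected errors at $\mu$ therefore sum to at least $\delta|f(\mu)|/2\ge\delta\Delta/4$, so one of them is at least $\delta\Delta/8$. ∎
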